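\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{The Direct Method In The Deterministic Case:\\
A $d\log d$ Lower Bound On Stimulus Length\\ For Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vu, Yu and Kass (2008) identified the limit of the ``direct method'' information estimate
as the number of trials grows, and observed that it need not be a mutual information when
the stimulus is deterministic or non-stationary. We ask how long one fixed stimulus must be
for this limit to approximate the mutual information under a given stationary Gaussian
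ensemble. The approximation is to hold for all linear-nonlinear neurons with memory $d$, a
fixed number of filters, and uniformly Lipschitz log response probabilities. For every
ensemble with nonsingular covariance, we show that the worst-case error can vanish as
$d\to\infty$ only if the length $n$ satisfies $n/(d\log d)\to\infty$, however the stimulus
is designed. The same condition is sufficient when the covariance has a nonnegative
circulant embedding, as it does for white noise and for some long-range dependent
ensembles. A spliced stimulus, which is in general non-stationary, then attains the
threshold. For these ensembles, single-filter neurons, and small errors
$\eps\ge d^{-1/2}$, we determine the shortest length up to a factor of order $\log(1/\eps)$.
\end{abstract}

\section{Introduction}

The direct method \cite{Strong} estimates the information in a spike train from repeated
presentations of a single stimulus. Vu, Yu and Kass \cite{VYK} proved that, with unlimited
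trials, it measures how much the response distribution varies over the course of that
stimulus. They recover mutual information by assuming stationarity and ergodicity and then
letting the length of the stimulus tend to infinity.

This leaves a question of design. Once a stimulus has been generated and stored, it is a
finite deterministic sequence, and it may be played to many neurons. The experimenter wants
it to stand in for an ensemble, such as Gaussian white noise, and is free to choose any
sequence that does so. The ergodic theorem does not say how long the sequence must be, or
whether a carefully built one could be much shorter than a random one.

We answer this for stationary Gaussian ensembles with nonsingular covariance. The neurons
see the last $d$ stimulus values through a fixed number of linear filters, and their log
response probabilities are uniformly Lipschitz. With unlimited trials, and as $d\to\infty$:
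\begin{enumerate}
\item no choice of stimuli of length $n$ makes the direct method consistent for mutual
information, uniformly over these neurons, unless $n/(d\log d)\to\infty$; and
\item this condition is also sufficient if the covariance has a nonnegative circulant
embedding, with an error bound that does not depend on how slowly correlations decay.
\end{enumerate}
The first statement is the main result. A count of filter coefficients would suggest the
threshold $d$. The logarithm appears because successive windows of one sequence overlap.

Sampling theory for information estimates has mostly concerned the number of trials or
spikes; see for instance \cite{Paninski,Sharpee}. The work closest to ours is on projection
pursuit. For $n$ \emph{independent} Gaussian vectors in $\R^d$, all one-dimensional
projections look Gaussian once $n/d\to\infty$ \cite{BKN}, and quantitative results for
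general distributions are given in \cite{BM,Boedihardjo}. Applied to disjoint windows of a
stimulus, this asks for a length much larger than $d^2$. Overlapping windows form a Toeplitz
matrix. Logarithmic losses are known for \emph{random} Toeplitz matrices \cite{FL,Meckes},
but those results concern quadratic statistics, for which a designed sequence need lose
nothing. Gaussian behavior beyond quadratic statistics is proved in \cite{DMS} for products
of circulant matrices and random sign matrices, which are not time-invariant filters. We
know of no earlier bound of order $d\log d$ that applies to every sequence.

Section~2 fixes the model. Section~3 states the lower bound, then the construction that
attains it, and then their combination. All proofs are in the appendix.

\section{Review of the direct method}

A \emph{design} of length $n$ consists of real stimulus values $s_{2-d},\ldots,s_n$ and a
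nonempty set $T\subset\{1,\ldots,n\}$ of times at which response words are collected. The
choice of $T$ allows for overlapping words, non-overlapping words, and discarded transients.
Write $P_t$ for the distribution of the word at time $t$, and $\bar P$ for the average of
$P_t$ over $T$. The direct estimate $\hat I$ is the empirical entropy of the pooled words
minus the average over $T$ of the empirical entropies at single times. Theorem~1 of
\cite{VYK} states that if the $m$ trials are i.i.d.\ given the stimulus, and each $P_t$ has
finite entropy, then almost surely
\begin{equation}\label{eq:J}
\lim_{m\to\infty}\hat I = J := \frac1{|T|}\sum_{t\in T}D(P_t\,\|\,\bar P).
\end{equation}
Here $D$ is the Kullback--Leibler divergence and logarithms are natural. Our results concern
$J$, so the errors we find cannot be removed by more trials or by another consistent entropy
estimator.

\paragraph{The ensemble}
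An \emph{ensemble} is a centered stationary Gaussian sequence $\{S_t\}$ with covariance
function $c(u)$ and $c(0)=1$. We assume throughout that the $d\times d$ matrix
$\Sigma=(c(i-j))$ is nonsingular. This holds for all $d$ whenever $c(u)\to0$
\cite[Proposition~5.1.1]{BD}.

\paragraph{The neurons}
Let $x_t=(s_t,s_{t-1},\ldots,s_{t-d+1})^\top$. A linear-nonlinear neuron (see, e.g.,
\cite{Sharpee}) is given by a $q\times d$ matrix $W$ of filters and a family
$\{Q_y:y\in\R^q\}$ of distributions on a finite or countable set of words. Its response
distribution is $P_t=Q_{Wx_t}$. We write $\cN(d,q,\lambda)$ for the class of neurons in which
each $Q_y$ is strictly positive with finite entropy, and
\begin{equation}\label{eq:class}
W\Sigma W^\top=I_q,\qquad
|\log Q_y(r)-\log Q_{y'}(r)|\le\lambda|y-y'|\quad\text{for all }r,y,y'.
\end{equation}
The first condition gives the filter outputs the standard Gaussian law $\gamma$ on $\R^q$
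under the ensemble. The second bounds the gain. For example, suppose that spikes are
conditionally independent, with probability a logistic function of slope $\beta$ of one
unit-variance filter output. Words of $L$ bins then fit the model with $q=L$,
$\lambda=L|\beta|$, and $d$ equal to the filter length plus $L-1$.

\section{Results}

For a probability measure $\mu$ on $\R^q$, put
\[
Q_\mu=\int Q_y\,d\mu(y),\qquad \cI(\mu)=\int D(Q_y\,\|\,Q_\mu)\,d\mu(y).
\]
Under the ensemble, a word depends on the stimulus only through a vector with law $\gamma$.
In the experiment, $\bar P=Q_\mu$ with $\mu$ the empirical distribution of the filter
outputs. The two quantities to be compared are therefore values of one functional.

\begin{proposition}\label{pro:two}
The mutual information between stimulus and word under the ensemble is $I=\cI(\gamma)$. The
limit of the direct estimate is $J=\cI(\mu_W)$, where $\mu_W$ is the empirical distribution
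of $Wx_t$ over $t\in T$.
\end{proposition}

We measure the best that a design can do by
\[
\cE(n,d)=\inf_{\text{designs of length }n}\ \sup_{\cN(d,q,\lambda)}|J-I|.
\]
The design may depend on the ensemble, but not on the neuron. Since a design can be padded
with unused times, $\cE$ is nonincreasing in $n$.

\subsection{How short can the stimulus be?}

If only second moments mattered, length $d$ would suffice for white noise. Indeed, a click
of height $\sqrt d$ every $d$ bins gives $d^{-1}\sum_{t=1}^dx_tx_t^\top=I_d$ exactly.
Information requires a longer stimulus.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\eps_0>0$ with the following property. For every $d\ge4$
and every ensemble with nonsingular $\Sigma$, there is a list of at most $4d^2$ neurons in
$\cN(d,1,1)$, each with a binary response, such that whenever
\[
d^{-1/2}\le\eps\le\eps_0
\qquad\text{and}\qquad
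n<c_0\,\frac{d\log d}{\eps^2\log(1/\eps)},
\]
every design of length $n$ has $J<I-\eps$ for some neuron on the list.
\end{theorem}

The list is fixed before the stimulus is chosen, and there is no restriction on the
amplitude or regularity of the stimulus. In particular, the theorem applies to every sample
path of the ensemble itself, so it also limits how quickly the stationary and ergodic limit
in \cite{VYK} can be approached uniformly over neurons.

The proof compares two requirements. There are about $d/2$ filters whose outputs are
independent under the ensemble and, on average, narrow-band. A stimulus that gives the right
information values must make the envelopes of these outputs nearly uncorrelated. It must
also make a fixed part of their variation slow, on the time scale $d$. Slow functions have
only of order $n/d$ degrees of freedom, and of order $\log d$ are needed to hold that many
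nearly orthogonal vectors.

\subsection{A spliced stimulus attains the threshold}

Let $\Gamma$ be the $4d\times4d$ circulant matrix with first row $c(\min\{u,4d-u\})$,
$0\le u<4d$. We use the following \emph{embedding assumption}, which is familiar from the
simulation of Gaussian processes \cite{DN}:
\begin{quote}
The matrix $\Gamma$ is nonnegative definite.
\end{quote}
It holds for every $d$ if $c(0),c(1),\ldots$ is nonnegative, nonincreasing and convex. This
includes white noise, $c(u)=\rho^{|u|}$ with $0<\rho<1$, and the long-range dependent
covariances $(1+|u|)^{-a}$ with $0<a<1$. It holds for all large $d$ if $c$ is absolutely
summable with a strictly positive spectral density. Both facts are checked in the appendix.

\begin{theorem}\label{thm:upper}
Let $d\ge\max\{2,q\}$ and $n=2dB$ for an integer $B\ge1$. Generate a design in either of the
following ways.
\begin{enumerate}
\item The ensemble is white noise, $s$ is a sample path of it, and $T=\{1,\ldots,n\}$.
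\item The ensemble satisfies the embedding assumption, $s_1,\ldots,s_n$ is a concatenation of
$B$ independent samples of length $2d$ from it, and $T$ consists of the second half of each
segment.
\end{enumerate}
Then
\[
E\sup_{\cN(d,q,\lambda)}|J-I|
\le C\left\{\sqrt{\frac{d\log n}{n}}+\frac{d\log n}{n}+\kappa_q(B)\right\},
\]
where $C$ depends only on $q$ and $\lambda$. The sequence $\kappa_q(B)$ depends only on $q$
and tends to $0$ as $B\to\infty$, and $\kappa_1(B)=O(B^{-1/2})$.
\end{theorem}

The supremum is inside the expectation. Hence some single realization, stored and treated as
deterministic, satisfies the bound for all the neurons at once.

Splicing cannot simply be omitted. Take $c(u)=\rho^{|u|}$ and a logistic neuron that responds
to $s_t$ alone. Its mutual information is positive and does not depend on $\rho$. Along an
unbroken sample path, inequality (\ref{eq:min}) below gives
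$J\le\max_tD(P_t\|P_1)\le\lambda\max_t|s_t-s_1|$. For fixed $n$ this tends to $0$ in
probability as $\rho\uparrow1$, whereas the bound for the spliced stimulus is free of $\rho$.
A non-stationary stimulus can thus measure the information of a stationary ensemble better
than a sample path of the same length.

\subsection{The required length}

\begin{corollary}\label{cor:threshold}
Fix $q\ge1$, $\lambda\ge1$, and an ensemble for which $\Sigma$ is nonsingular and the
embedding assumption holds for all large $d$. Then, for any sequence $n_d$,
\[
\lim_{d\to\infty}\cE(n_d,d)=0
\quad\text{if and only if}\quad
\lim_{d\to\infty}\frac{n_d}{d\log d}=\infty .
\]
If $q=1$, $d$ is large and $d^{-1/2}\le\eps\le\eps_0$, then the least $n$ with
$\cE(n,d)<\eps$ satisfies
\[
c_0\,\frac{d\log d}{\eps^2\log(1/\eps)}\le n\le C\,\frac{d\log d}{\eps^2},
\]
where $C$ depends only on $\lambda$. The ``only if'' statement and the left inequality do not
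need the embedding assumption.
\end{corollary}

\section{Discussion}

Vu, Yu and Kass warn against reading a direct estimate as mutual information when the
stimulus is deterministic or non-stationary. For the neurons and ensembles of
Corollary~\ref{cor:threshold}, we now know how far that warning can be relaxed. Above the
scale $d\log d$, a suitable fixed stimulus restores the interpretation for all the neurons
at once. Below it, no stimulus does, whether or not it came from a stationary source.

The logarithm is the cost of using one stimulus for many neurons. For one neuron and freshly
drawn white noise, $n/d\to\infty$ is enough. To see this, take $n$ to be a multiple of $d$
and note that the times in each residue class modulo $d$ give independent filter outputs.
Lemma~\ref{lem:cont} then yields $E|J-I|\le C\kappa_q(n/d)$.

The results have limits. They concern words of a fixed length and unlimited trials, and they
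say nothing about methods that fit a model to the known stimulus. The constants in
Theorem~\ref{thm:lower} are very small, so it describes a scaling law and does not give a
numerical rule for an experiment. We have not closed the factor $\log(1/\eps)$ in
Corollary~\ref{cor:threshold}, which enters in the same way as in Alon's bound for nearly
orthogonal vectors \cite{Alon}. Nor have we found the shortest length for ensembles that
violate the embedding assumption.

\appendix
\section{Appendix}

\subsection{Ensembles satisfying the embedding assumption}

These facts are standard \cite{DN}. If $c$ is nonnegative, nonincreasing and convex, then
\[
c(u)=c(2d)+\sum_{k=1}^{2d}b_k(k-u)_+,\qquad 0\le u\le2d,
\]
with $b_k=c(k-1)-2c(k)+c(k+1)\ge0$ for $k<2d$ and $b_{2d}=c(2d-1)-c(2d)\ge0$. Each triangle
$(k-|u|)_+$ is the circular autocorrelation of an interval of length $k$ in
$\mathbb Z_{4d}$, so $\Gamma$ is nonnegative definite.

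In general the eigenvalues of $\Gamma$ are values of
$\sum_{-2d<u\le2d}c(u)e^{iu\omega}$. If $c$ is absolutely summable, these sums converge
uniformly to $2\pi$ times the spectral density, which is continuous. If it is strictly
positive, so are the eigenvalues for large $d$.

\subsection{Proofs}

Both theorems use the fact that, for every distribution $P$ on words,
\begin{equation}\label{eq:min}
\int D(Q_y\|P)\,d\mu(y)=\cI(\mu)+D(Q_\mu\|P)\ge\cI(\mu).
\end{equation}
Theorem~\ref{thm:lower} needs two lemmas. The first turns one-sided accuracy of information
values into two-sided accuracy of a linear statistic.

\begin{lemma}\label{lem:four}
Let $q=1$ and $0<a\le2$. There are four families $\{Q_y\}$ on $\{0,1\}$, each satisfying the
Lipschitz condition in (\ref{eq:class}) with $\lambda=1$, such that any $\mu$ with
$\cI(\mu)\ge\cI(\gamma)-\eps$ for all four satisfies
\[
\left|\int\cos(ay)\,d\mu(y)-e^{-a^2/2}\right|\le5000\,\eps .
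\]
\end{lemma}

\begin{proof}
The divergence of Bernoulli$((1+u)/2)$ from Bernoulli$(1/2)$ is $\phi(u)^2$, where
\[
\phi(u)=u\left(\sum_{k\ge1}\frac{u^{2k-2}}{2k(2k-1)}\right)^{1/2},\qquad|u|<1.
\]
The function $\phi$ is odd, $\phi'\ge1/\sqrt2$, and $|\phi(u)|\le|u|$. So its inverse $\psi$,
defined for $|v|<\sqrt{\log2}$, is odd, increasing and $\sqrt2$-Lipschitz, with
$|\psi(v)|\ge|v|$.

Fix a sign and put $h(y)=2\pm\cos(ay)$. Let $\chi(y)=\max\{-1,\min\{1,4y\}\}$ and
$\alpha=1/50$. For $\tau\in[0,\pi]$ define
\[
u_1(y)=\psi\big(\alpha\sqrt{h(y)}\,\sin(\tau\chi(y))\big),\qquad
u_2(y)=\psi\big(\alpha\sqrt{h(y)}\,\cos(\tau\chi(y))\big).
\]
Since $u_1$ is odd, $\int u_1\,d\gamma=0$. The integral $\int u_2\,d\gamma$ is continuous in
$\tau$ and positive at $\tau=0$. At $\tau=\pi$ we have $u_2\le-\alpha$ on $\{|y|\ge1/4\}$, a
set of probability more than $4/5$, and $u_2\le\sqrt6\,\alpha$ elsewhere. The integral is
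then negative. Choose $\tau$ so that it is zero.

Let the $i$th family have $Q_y(1)=(1+u_i(y))/2$, and call its information functional $\cI_i$.
Each $u_i$ is bounded by $\sqrt6\,\alpha$ and has Lipschitz constant at most
$\sqrt2\,\alpha(1+4\pi\sqrt3)<33\alpha$. Hence $\log(1\pm u_i)$ is $1$-Lipschitz. For both
families $Q_\gamma$ is Bernoulli$(1/2)$, and $\phi(u_1)^2+\phi(u_2)^2=\alpha^2h$. By
(\ref{eq:min}),
\[
\alpha^2\int h\,d\mu\ \ge\ \cI_1(\mu)+\cI_2(\mu)
\ \ge\ \cI_1(\gamma)+\cI_2(\gamma)-2\eps
\ =\ \alpha^2\int h\,d\gamma-2\eps .
\]
The two choices of sign give four families and the two required inequalities.
\end{proof}

The second lemma supplies narrow-band filters for an arbitrary ensemble. Its orthogonal
extension of the shift is the device behind Szeg\H{o} quadrature \cite{JNT}. Give $\R^d$ the
inner product $\langle w,w'\rangle=w^\top\Sigma w'$, with norm $\|\cdot\|$. Let $H_k$ be the
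subspace of vectors supported on the first $k$ coordinates. Let $U:H_{d-1}\to\R^d$ move each
coordinate one place later; it is an isometry by stationarity. Put
\[
p=\lfloor d/2\rfloor,\qquad \ell=\lceil p/100\rceil,\qquad
\beta_0=\frac1\ell,\qquad\beta_u=\frac{2(\ell-u)}{\ell^2}\quad(1\le u<\ell).
\]
The weights $\beta_u$ sum to $1$.

\begin{lemma}\label{lem:filters}
For $d\ge4$ there is an orthonormal basis $w_1,\ldots,w_p$ of $H_p$ such that the
correlations $\rho_i(u)=\langle w_i,U^uw_i\rangle$ satisfy
\[
\frac1p\sum_{i=1}^p\sum_{u=0}^{\ell-1}\beta_u\,\rho_i(u)^2\ge\frac14 .
\]
\end{lemma}

\begin{proof}
Extend the isometry $U:H_{p-1}\to H_p$ to an orthogonal map $O$ of $H_p$. By the real normal
form of $O$, there are an orthonormal basis $w_i$ and angles $\theta_i$ with
$\langle w_i,O^uw_i\rangle=\cos(u\theta_i)$ for all $u$.

For $0\le u<\ell$, the maps $O^u$ and $U^u$ agree on $H_{p-u}$. Let $\Lambda_u$ be the
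orthogonal projection of $H_p$ onto the complement of $H_{p-u}$, which has dimension $u$.
Then $|\rho_i(u)-\cos(u\theta_i)|\le2\|\Lambda_uw_i\|$, and so
\[
\frac1p\sum_i\big(\rho_i(u)-\cos(u\theta_i)\big)^2\le\frac{4u}p\le\frac1{25}.
\]
On the other hand, for every $\theta$,
\[
\sum_{u<\ell}\beta_u\cos^2(u\theta)
=\frac12+\frac12\Big|\frac1\ell\sum_{u<\ell}e^{2iu\theta}\Big|^2\ge\frac12 .
\]
By the triangle inequality, the square root of the sum in the lemma is at least
$1/\sqrt2-1/5>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal W$ consist of the vectors
\[
U^uw_i,\qquad w_i\pm U^uw_i,\qquad w_i\pm w_j
\qquad(0\le u<\ell,\ \ 1\le i\le p,\ \ i<j\le p).
\]
There are at most $3p\ell+p^2\le d^2$ of them, each of norm at most $2$. For each nonzero
$w\in\mathcal W$, put on the list the four neurons with filter $w/\|w\|$ given by
Lemma~\ref{lem:four} with $a=\|w\|$.

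Take $\eps_0=2\cdot10^{-9}$ and $\delta=5000\eps$, so that $p^{-1/2}\le\delta\le10^{-5}$.
Suppose that a design of length $n$ has $J\ge I-\eps$ for every neuron on the list. We show
that $n$ is at least the stated bound. By Proposition~\ref{pro:two} and
Lemma~\ref{lem:four},
\begin{equation}\label{eq:cos}
\left|\frac1{|T|}\sum_{t\in T}\cos(w^\top x_t)-e^{-\|w\|^2/2}\right|\le\delta
\qquad\text{for all }w\in\mathcal W,
\end{equation}
the case $w=0$ being trivial.

\emph{Nearly orthogonal functions.}
Write $(f,g)_T=|T|^{-1}\sum_{t\in T}f(t)g(t)$, with norm $\|\cdot\|_T$. For a unit vector $w$
let $f_w(t)=\cos(w^\top x_t)-e^{-1/2}$. Suppose that $w,w'$ are unit vectors and that
(\ref{eq:cos}) holds for $w$, $w'$ and $w\pm w'$. The identity
$2\cos y\cos y'=\cos(y+y')+\cos(y-y')$ then gives
\begin{equation}\label{eq:gram}
\big|(f_w,f_{w'})_T-e^{-1}(\cosh\langle w,w'\rangle-1)\big|\le(1+2e^{-1/2})\delta\le3\delta .
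\end{equation}
Put $f_i=f_{w_i}$. Since $e^{-1}(\cosh1-1)<0.2$,
\begin{equation}\label{eq:orth}
\|f_i\|_T\le1/2,\qquad|(f_i,f_j)_T|\le3\delta\quad(i\ne j).
\end{equation}

\emph{Their slow parts are large.}
Let $g_i=\sum_{u<\ell}\beta_uf_{U^uw_i}$. By (\ref{eq:gram}), Lemma~\ref{lem:filters}, and
$\cosh\rho-1\ge\rho^2/2$,
\begin{equation}\label{eq:fg}
\frac1p\sum_i(f_i,g_i)_T\ge\frac1{8e}-3\delta\ge0.04 .
\end{equation}
The number $(U^uw_i)^\top x_t$ depends on $t$ and $u$ only through $t-u$. So
$g_i+e^{-1/2}$ is a moving average of a sequence bounded by $1$. The weights, extended by
zero, have total variation at most $4/\ell$. Thus on $\{1,\ldots,n\}$ we have $|g_i|\le2$
and $|g_i(t+1)-g_i(t)|\le4/\ell$.

Cut $\{1,\ldots,n\}$ into consecutive intervals of length $\lceil\ell/100\rceil$, the last
possibly shorter. Each $g_i$ varies by at most $0.04$ on each interval. Let $\Pi$ be the
orthogonal projection onto the functions on $T$ that are constant within intervals. Its rank
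$M$ satisfies
\begin{equation}\label{eq:rank}
M\le1+10^4n/p .
\end{equation}
We have $\|g_i-\Pi g_i\|_T\le0.04$, so
\[
2\|\Pi f_i\|_T\ge(\Pi f_i,g_i)_T=(f_i,\Pi g_i)_T\ge(f_i,g_i)_T-0.02 .
\]
With (\ref{eq:fg}) this gives
\begin{equation}\label{eq:slow}
\frac1p\sum_i\|\Pi f_i\|_T\ge10^{-2}.
\end{equation}

\emph{Counting dimensions.}
We use tensor powers, as Welch \cite{Welch} and Alon \cite{Alon} do. Welch's inequality
states that for vectors $v_i$ in an $M$-dimensional Euclidean space and an integer $k\ge1$,
\[
\sum_{i,j}(v_i,v_j)^{2k}\ge\binom{M+k-1}{k}^{-1}\Big(\sum_i|v_i|^{2k}\Big)^2 .
\]
The vectors $\Pi f_i$ need not be nearly orthogonal. However, $\Pi^{\otimes2k}$ is a
contraction, and therefore
\[
\sum_{i,j}(f_i,f_j)_T^{2k}=\Big\|\sum_if_i^{\otimes2k}\Big\|^2
\ge\Big\|\sum_i(\Pi f_i)^{\otimes2k}\Big\|^2=\sum_{i,j}(\Pi f_i,\Pi f_j)_T^{2k}.
\]
Divide by $p^2$. Bound the left side by (\ref{eq:orth}), and the right side by Welch's
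inequality, Jensen's inequality and (\ref{eq:slow}). The result is
\[
\frac1p+(3\delta)^{2k}\ge10^{-8k}\left(\frac{k}{e(M+k)}\right)^k .
\]
Choose $k=\lfloor\log p/(2\log(1/\delta))\rfloor$. Then $k\ge1$ and $1/p\le\delta^{2k}$, so
the left side is at most $(10\delta^2)^k$. Hence $M+k\ge kA$, where
$A=(10^9e\delta^2)^{-1}\ge3$. By (\ref{eq:rank}),
\[
\frac{10^4n}p\ge M-1\ge k(A-2)\ge\frac{kA}3\ge\frac{A\log p}{12\log(1/\delta)} .
\]
Since $p=\lfloor d/2\rfloor$ and $\delta=5000\eps$, it follows that
$n\ge c_0\,d\log d/(\eps^2\log(1/\eps))$ for an absolute constant $c_0>0$.
\end{proof}

We turn to Theorem~\ref{thm:upper}. From here on $|\cdot|$ is the Euclidean norm, and $C$
denotes constants that depend only on $q$ and $\lambda$. For laws on $\R^q$ with finite
second moments, the Fortet--Mourier distance is
\[
\zeta(\mu,\nu)=\sup\Big\{\Big|\int F\,d\mu-\int F\,d\nu\Big| :
|F(y)-F(y')|\le(1+|y|+|y'|)|y-y'|\Big\}.
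\]
It is convex in $\mu$. For any coupling of $Y\sim\mu$ and $Y'\sim\nu$,
\begin{equation}\label{eq:couple}
\zeta(\mu,\nu)\le E\big[(1+2|Y'|)\,|Y-Y'|+|Y-Y'|^2\big].
\end{equation}
Define $\kappa_q(B)=E\zeta(\gamma_B,\gamma)$, where $\gamma_B$ is the empirical distribution
of $B$ independent draws from $\gamma$. The expected squared quadratic Wasserstein distance
between $\gamma_B$ and $\gamma$ tends to zero \cite[Theorem~1]{FG}, so $\kappa_q(B)\to0$ by
(\ref{eq:couple}) and the Cauchy--Schwarz inequality. For $q=1$, integration by parts gives
\[
\kappa_1(B)\le B^{-1/2}\int(1+2|y|)\sqrt{\Phi(y)(1-\Phi(y))}\,dy=O(B^{-1/2}),
\]
where $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:cont}
Under (\ref{eq:class}), $|\cI(\mu)-\cI(\gamma)|\le C\zeta(\mu,\gamma)$ for every $\mu$ with a
finite second moment.
\end{lemma}

\begin{proof}
For $\nu\in\{\mu,\gamma\}$ let $m_\nu=\int|y|\,d\nu$ and $F_\nu(y)=D(Q_y\|Q_\nu)$. Jensen's
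inequality gives $\log(Q_y(r)/Q_\nu(r))\le\lambda(|y|+m_\nu)$. In particular
$\cI(\gamma)\le2\lambda\sqrt q$. Also $\sum_rQ_y(r)\log^+(Q_\nu(r)/Q_y(r))\le1$, so
\[
\sum_rQ_y(r)\left|\log\frac{Q_y(r)}{Q_\nu(r)}\right|\le1+\lambda(|y|+m_\nu).
\]
Along a segment traversed at unit speed, the $r$th term of $F_\nu$ is absolutely continuous,
with derivative at most $\lambda Q_y(r)\{1+|\log(Q_y(r)/Q_\nu(r))|\}$ in absolute value.
Integrating and summing over $r$ gives
\[
|F_\nu(y)-F_\nu(y')|\le\lambda\{2+\lambda(m_\nu+|y|+|y'|)\}\,|y-y'|.
\]
Write $\zeta=\zeta(\mu,\gamma)$. By (\ref{eq:min}),
$\cI(\mu)\le\int F_\gamma\,d\mu\le\cI(\gamma)+C\zeta$. If $\zeta\le1$, then
$m_\mu\le\sqrt q+1$, and in the same way
$\cI(\gamma)\le\int F_\mu\,d\gamma\le\cI(\mu)+C\zeta$. If $\zeta>1$, then
$\cI(\gamma)-\cI(\mu)\le2\lambda\sqrt q\,\zeta$.
\end{proof}

The last lemma controls all filters at once. It uses Talagrand's transportation inequality
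\cite{Talagrand} in the following form: if a real random variable $g$ has law $\nu$ with
continuous distribution function $F$, then $g'=\Phi^{-1}(F(g))$ is standard normal and
\begin{equation}\label{eq:tal}
E(g-g')^2\le2D(\nu\,\|\,N(0,1)).
\end{equation}
Applying this one coordinate at a time is also from \cite{Talagrand}, and paying for a
data-dependent choice by its entropy is as in \cite{RZ}. We combine these ideas by revealing
the worst filter in stages, strongest frequencies first.

\begin{lemma}\label{lem:transport}
Let $N\ge\max\{3,q\}$, let $\sigma$ be the cyclic shift $(\sigma z)_j=z_{j+1}$ on $\R^N$, and
let $\mathcal A\subset\mathbb Z_N$ have at least $N/4$ elements. Let $\xi^1,\ldots,\xi^B$ be
independent standard Gaussian vectors in $\R^N$. For a $q\times N$ matrix $V$, let $\nu_V$ be
the empirical distribution of $V\sigma^t\xi^b$ over $t\in\mathcal A$ and $1\le b\le B$. Then,
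with $\Delta=\log(NB)/B$,
\[
E\sup_{VV^\top=I_q}\zeta(\nu_V,\gamma)\le C(\sqrt\Delta+\Delta)+\kappa_q(B).
\]
\end{lemma}

\begin{proof}
The distance is continuous in $V$. Using a countable dense set, choose a measurable
$V=V(\xi)$ that comes within $1/B\le\Delta$ of the supremum. It suffices to bound
$E\zeta(\nu_V,\gamma)$.

For $0\le\omega\le N/2$, let $\Pi_\omega$ project $\R^N$ onto the span of the sine and cosine
of frequency $2\pi\omega/N$. These projections have rank at most $2$, commute with $\sigma$,
and sum to the identity. Sinusoids in $t$ of different frequencies are orthogonal. So for
every $q\times N$ matrix $X$ and $z\in\R^N$,
\begin{equation}\label{eq:parseval}
\frac1N\sum_{t\in\mathbb Z_N}|X\sigma^tz|^2\le\sum_\omega\|X\Pi_\omega\|_F^2\,|\Pi_\omega z|^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Below, coordinates refer to the real orthonormal
Fourier basis.

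\emph{Revealing the filter.}
Let $\eta=1/(NB)$. Form $X$ by rounding each coordinate of $(1-\eta)V$ toward zero to a
multiple of $\eta/\sqrt{qN}$. Then $X-V$ has operator norm at most $2\eta$, the singular
values of $X$ lie in $[1-2\eta,1]$, and each coordinate has at most $3\sqrt q\,(NB)^2$
possible values.

Rank the frequencies in decreasing order of $\|X\Pi_\omega\|_F$, breaking ties by index. For
$j=0,\ldots,j^*$, let $\Omega_j$ contain those of ranks $2^j,\ldots,2^{j+1}-1$; the last
group may be incomplete. Let $a_j=\max_{\omega\in\Omega_j}\|X\Pi_\omega\|_F^2$. The ranked
values decrease and have sum at most $q$, so
\begin{equation}\label{eq:a}
a_j\le q2^{-j},\qquad\sum_j2^ja_j\le2q .
\end{equation}
Let $Z_j$ record $\Omega_0,\ldots,\Omega_j$ and the matrices $X\Pi_\omega$ at those
frequencies. It determines $a_j$ and $Z_0,\ldots,Z_{j-1}$. It takes at most $K_j$ values,
where $\log K_j=C2^j\log(NB)$. Write $p_j(z)=P(Z_j=z)$. Since
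$P\{p_j(Z_j)<e^{-u}/K_j\}\le e^{-u}$, the positive part of $\log(1/p_j(Z_j))-\log K_j$ has
mean at most $1$. Together with (\ref{eq:a}), this gives
\begin{equation}\label{eq:budget}
E\sum_ja_j\log\frac1{p_j(Z_j)}\le E\sum_ja_j\log K_j+\sum_jq2^{-j}\le C\log(NB).
\end{equation}

\emph{Replacing the noise.}
Let $G_j$ list, in a fixed order, the coordinates of $\xi^1,\ldots,\xi^B$ at the frequencies
in $\Omega_j$. Let $\cF_j$ be generated by $Z_j,G_0,\ldots,G_{j-1}$, and let $\cF_{j^*+1}$ be
generated by all of $\xi$. These $\sigma$-fields increase.

On the event $Z_j=z$, the vector $(G_0,\ldots,G_j)$ is a fixed set of coordinates of $\xi$.
Its conditional density with respect to the standard Gaussian law is at most $1/p_j(z)$. Its
divergence from that law is therefore at most $\log(1/p_j(z))$.

Replace each coordinate $g$ of $G_j$ by $\Phi^{-1}(F(g))$, where $F$ is the conditional
distribution function of $g$ given $\cF_j$ and the earlier coordinates of $G_j$. Call the
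result $G_j'$. It is $\cF_{j+1}$-measurable, and conditionally on $\cF_j$ it is standard
Gaussian. Apply (\ref{eq:tal}) to each coordinate and use the chain rule for divergence,
dropping the nonnegative terms that belong to $G_0,\ldots,G_{j-1}$. We obtain
\begin{equation}\label{eq:cost}
E\big[\,|G_j-G_j'|^2\bigm|Z_j\big]\le2\log\frac1{p_j(Z_j)} .
\end{equation}
Reassemble the $G'_j$ into vectors $\tilde\xi^1,\ldots,\tilde\xi^B\in\R^N$. With new
independent standard Gaussian vectors $\vartheta^b\in\R^q$, define
\[
Y(b,t)=V\sigma^t\xi^b,\qquad
Y'(b,t)=X\sigma^t\tilde\xi^b+(I_q-XX^\top)^{1/2}\vartheta^b .
\]

\emph{The new outputs are exactly Gaussian.}
We claim that, for each fixed $t$, the vectors $Y'(1,t),\ldots,Y'(B,t)$ are independent with
law $\gamma$. This needs proof because $X$ and $\tilde\xi$ may be dependent. Put
$X_j=\sum_{\omega\in\Omega_j}X\Pi_\omega$, which is $\cF_j$-measurable. Then
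$Y'(b,t)=\sum_{j=0}^{j^*+1}Y_j^b$, where $Y_j^b=X_j\sigma^t\tilde\xi^b$ for $j\le j^*$ and
the last term is $(I_q-XX^\top)^{1/2}\vartheta^b$.

For $j\le j^*$, the term $Y_j^b$ is a function of $Z_j$ and $G_j'$, and so is
$\cF_{j+1}$-measurable. Given $\cF_j$, the vectors $Y_j^1,\ldots,Y_j^B$ are independent
centered Gaussians with a common $\cF_j$-measurable covariance $\Xi_j$. Here
$\Xi_j=X_jX_j^\top$ for $j\le j^*$ and $\Xi_{j^*+1}=I_q-XX^\top$, so that $\sum_j\Xi_j=I_q$.
For $v_1,\ldots,v_B\in\R^q$, successive conditioning gives
\[
E\prod_{j=0}^{j^*+1}\exp\Big(i\sum_bv_b^\top Y_j^b+\frac12\sum_bv_b^\top\Xi_jv_b\Big)=1,
\]
all factors being bounded. Thus
$E\exp(i\sum_bv_b^\top Y'(b,t))=\exp(-\frac12\sum_b|v_b|^2)$, which proves the claim.

Let $\nu'$ be the empirical distribution of $Y'(b,t)$ over $b\le B$ and $t\in\mathcal A$. It
is an average over $t$ of measures distributed as $\gamma_B$. By convexity,
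$E\zeta(\nu',\gamma)\le\kappa_q(B)$.

\emph{The new outputs are close to the old.}
We have
\[
Y(b,t)-Y'(b,t)=(V-X)\sigma^t\xi^b+X\sigma^t(\xi^b-\tilde\xi^b)-(I_q-XX^\top)^{1/2}\vartheta^b .
\]
The first and third terms have expected squared norms at most $4\eta^2N$ and $4q\eta$. For
the second, (\ref{eq:parseval}), (\ref{eq:cost}) and (\ref{eq:budget}) give
\[
E\,\frac1{B|\mathcal A|}\sum_{b}\sum_{t\in\mathcal A}|X\sigma^t(\xi^b-\tilde\xi^b)|^2
\le\frac4B\,E\sum_ja_j|G_j-G_j'|^2\le C\Delta .
\]
So the expected average of $|Y-Y'|^2$ is at most $C\Delta$, while $E|Y'(b,t)|^2=q$. By
(\ref{eq:couple}) and the Cauchy--Schwarz inequality,
$E\zeta(\nu_V,\nu')\le C(\sqrt\Delta+\Delta)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{pro:two} and Lemma~\ref{lem:cont}, it is enough to bound
$E\sup_W\zeta(\mu_W,\gamma)$. Let $\tilde W$ be the $q\times N$ matrix obtained by reversing
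the order of the columns of $W$ and appending zero columns.

In the first case take $N=2d-1$, and cut $\{1,\ldots,n\}$ into $2B$ blocks of length $d$. The
outputs in one block are $\tilde W\sigma^t\xi$ for $0\le t<d$, where $\xi$ lists the $N$
stimulus values on which the block depends, and $\tilde W\tilde W^\top=I_q$. The $B$ vectors
$\xi$ of the odd blocks are independent, as are those of the even blocks. Apply
Lemma~\ref{lem:transport} to each family and use the convexity of $\zeta$.

In the second case take $N=4d$. The $b$th segment can be realized as the first $2d$ entries
of $\Gamma^{1/2}\xi^b$. The matrix $\Gamma^{1/2}$ commutes with $\sigma$. So the outputs in
the second half of the segment are $V\sigma^t\xi^b$ for $1\le t\le d$, where
$V=\tilde W\Gamma^{1/2}$ and $VV^\top=W\Sigma W^\top=I_q$. Lemma~\ref{lem:transport} applies
again.

In both cases $NB\le2n$ and $B=n/(2d)$, which gives the stated bound.
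\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $d\ge q$, a neuron in $\cN(d,1,1)$ becomes a member of $\cN(d,q,\lambda)$ on adding $q-1$
filters that it ignores. So Theorem~\ref{thm:lower} gives the left inequality. It also shows
that if $\cE(n_d,d)\to0$, then
\[
\liminf_{d\to\infty}\frac{n_d}{d\log d}\ge\frac{c_0}{\eps^2\log(1/\eps)}
\qquad\text{for every }0<\eps\le\eps_0,
\]
and hence that $n_d/(d\log d)\to\infty$.

Conversely, suppose that $n_d/(d\log d)\to\infty$, and let $B=\lfloor n_d/(2d)\rfloor$. Then
$B\to\infty$ and $\log(2dB)/B\to0$. By Theorem~\ref{thm:upper},
$\cE(n_d,d)\le\cE(2dB,d)\to0$.

Finally let $q=1$ and $B=\lceil C_1\eps^{-2}\log d\rceil$ with $C_1\ge1$. Since
$\eps\ge d^{-1/2}$, we have $2dB\le4C_1d^3$, and so
\[
\frac{\log(2dB)}B\le\eps^2\,\frac{\log(4C_1d^3)}{C_1\log d}.
\]
Theorem~\ref{thm:upper} now gives $\cE(2dB,d)<\eps$ once $C_1$ is large enough in terms of
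$\lambda$.
\end{proof}

\end{document}
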